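# A Universal Robust Prior for Nonlinear Panel Models with Individual and Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one proper prior that removes the incidental parameter bias in a whole class of panel models with additive individual and time effects. It uses the exogenous covariates, but not the outcomes, the likelihood or the estimand. The class consists of identified static and dynamic models with bounded covariates and a bounded, smooth log-density, such as binary, ordered and multinomial choice. When $N$ and $T$ are of the same order, the joint posterior of the common parameters and smooth sample average partial effects is asymptotically normal, correctly centered and efficient. This holds for all bounded effects outside a set whose relative volume is $o(e^{-C(N+T)})$ for every $C$. It therefore holds under any dependence between effects and covariates that leaves the effects with bounded conditional densities. At all bounded effects, the error of the normal approximation is asymptotically bounded by an observable posterior probability. In contrast, outcome-free priors with uniformly smooth logarithms cannot correct both a slope and a partial effect, even in the static logit model.

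## 1. Introduction

In a nonlinear panel with $N$ individual effects and $T$ time effects, the error from estimating the effects biases everything else (Neyman and Scott, 1948). When $N$ and $T$ are comparable, this bias is as large as the standard error, both for common parameters and for average partial effects (APEs).

One remedy is to integrate the effects out under a *robust prior*, chosen to cancel the bias. Yan, Zhang, Chen, Li and Fernández-Val (2026) develop this approach for two-way panels. Their priors are derived from the likelihood. Outside a few special models they depend on the outcomes, and in nonlinear dynamic models they need a trimming parameter. APEs are corrected in a second step, and the authors report knowing no tractable prior that corrects parameters and APEs together. These features appear intrinsic, because Arellano and Bonhomme (2009) show that bias-reducing weights must in general depend on the data.

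This paper shows that a single hierarchical prior corrects parameters and APEs together, in all models of a large class. The prior is proper and explicit. It depends only on the exogenous covariates and the parameter space. The researcher combines it with a likelihood and reports posterior means and credible intervals. No bias formula is evaluated, and the APEs need not be specified in advance.

The construction rests on an interpretation of the bias. Under a given prior, the bias of the posterior equals the rate at which the log prior density of the effects changes when they are displaced along a certain vector field. The field depends on the model and the estimand, but it is always close to a mixture of simple fields from one fixed dictionary. Our prior composes a random number of small displacements from this dictionary. If a bias remained, one more displacement would improve the fit by more than its prior cost. The posterior therefore moves to compositions that leave no bias. The prior need not approximate the distribution of the effects given the covariates, which cannot be estimated in general.

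The result has three main restrictions. First, $N/T$ is bounded away from zero and infinity. Second, the log-density is bounded and smooth, and covariates and effects are bounded. This covers static and dynamic discrete choice, but not Poisson or Gaussian outcomes. Third, the effects must avoid a set of super-exponentially small volume. Random effects avoid it if their conditional densities are bounded. They need not avoid it if the covariates reveal them almost exactly.

Two further results address the third restriction. Without any exceptional set, we bound the approximation error by a posterior probability that the researcher can compute. We also prove that smooth outcome-free priors must fail somewhere. If their derivatives have the orders allowed by Yan et al. (2026), they fail on a set that is only exponentially small.

**Literature review.** The paper connects three strands of work.

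The first corrects the likelihood or the estimator. Lancaster (2000, 2002) uses orthogonal parameterizations, and Arellano and Bonhomme (2009) and Pakel (2019) characterize robust priors in one-way panels. Two-way corrections are due to Fernández-Val and Weidner (2016), Jochmans and Otsu (2019) and Yan et al. (2026). Bonhomme, Jochmans and Weidner (2026) and Beyhum, Dhaene, Pakel and Weidner (2026) obtain corrections of higher order. These methods are derived from a given likelihood or use resampling. We stay at first order and obtain the correction from Bayes' rule alone.

The second asks when random effects estimators are valid under fixed effects. For linear models see Mundlak (1978), Hahn, Kuersteiner and Cho (2004) and Chamberlain and Moreira (2009). The closest result is again in Arellano and Bonhomme (2009). For one-way panels, they relate the bias of a random effects estimator to the Kullback–Leibler distance between the specified and the true distribution of the effects, and they study flexible specifications that make this distance small. We allow the distance to stay large, with two sets of effects and unrestricted covariate histories. Their negative result concerns priors that are independent across units, which ours is not.

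The third is the theory of Bernstein–von Mises limits for functionals. The role of prior invariance along least favorable directions is well understood (Castillo and Rousseau, 2015), and Ray and van der Vaart (2020) build such a direction into the prior for a given functional. Ritov, Bickel, Gamst and Kleijn (2014) give examples where no prior serves all functionals. Our bias has the divergence form of the matching equations of Stein (1985) and Datta and Ghosh (1995). Like Rosa (2026), we obtain normality by integration by parts. The layers of the prior are normalizing flows (Tabak and Vanden-Eijnden, 2010), whose link with Stein's operator is used by Liu and Wang (2016). The idea of improving a fit until no simple test detects an error also underlies multicalibration (Hébert-Johnson, Kim, Reingold and Rothblum, 2018).

**Outline of the paper.** Section 2 presents the model. Section 3 characterizes the bias, constructs the prior and states the main theorem. Section 4 treats specific models and the limits of smooth priors. Section 5 concludes. All proofs are in the Appendix.

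## 2. Model and Estimators

### 2.1 Model

We observe outcomes $Y_{it}$ and strictly exogenous covariates $X_{it}\in[0,1]^{d_x}$ for $i\le N$ and $t\le T$. Let $Y_{it}^-=(Y_{i,t-1},\dots,Y_{i,t-q})$ for a fixed $q$. We condition on the covariates and on the initial values $Y_{i1}^-$. Individuals are independent, and

$$
Y_{it}\mid\text{past}\ \sim\ f(\,\cdot\mid Y_{it}^-,X_{it};\beta,\pi_{it}),\qquad \pi_{it}=\alpha_i+\gamma_t\in\mathbb R^r, \tag{2.1}
$$

where $f$ is a density with respect to a probability measure.

Write $n=NT$ and $d=N+T$. Let $\phi=(\alpha,\gamma)$, with components $\phi_j$ indexed by the $d$ individuals and periods, and let $\theta=(\beta,\phi)$. The log-likelihood is $L(\theta)=\sum_{i,t}\ell_{it}(\beta,\pi_{it})$, where $\ell_{it}$ is the logarithm of (2.1). It is unchanged by a *shift*, which adds one vector to every $\alpha_i$ and subtracts it from every $\gamma_t$.

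The estimands are sample averages

$$
\psi(\theta)=\frac1n\sum_{i,t}\Delta_{it}(\beta,\pi_{it}),\qquad \Delta_{it}(\beta,\pi)=\Delta(Y_{it}^-,X_{it},\beta,\pi).
$$

They include APEs and, for $\Delta=\beta_k$, the common parameters.

### 2.2 Estimators

Fix a compact convex set $\mathbb B$ and a constant $A$, and let

$$
\Theta=\{\theta:\ \beta\in\mathbb B,\ \pi_{it}\in[-A,A]^r\text{ for all }i,t\}.
$$

A prior density $p$ on $\Theta$ gives the posterior $\Pi_p(d\theta)\propto e^{L(\theta)}p(\theta)\,d\theta$. If $p$ is invariant to shifts, the posterior is taken modulo shifts. We write $\Pi_p[\,\cdot\,]$ for posterior expectations. The estimator of $\psi(\theta_0)$ is the posterior mean $\widehat\psi$.

### 2.3 Notation and Assumptions

The true value is $\theta_0$, and $\mathbb E$ is expectation under $\theta_0$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix, and $\mathsf h$ for the Hellinger distance.

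**Assumption 2.1 (Panel models).**

(i) (Asymptotics) $N,T\to\infty$, with $N/T$ bounded away from zero and infinity.

(ii) (Model) The data follow (2.1) with $\theta_0\in\Theta_0=\mathbb B_0\times[-A_0,A_0]^{rd}$. Here $\mathbb B_0$ is a compact subset of the interior of $\mathbb B$, and $0<2A_0<A$.

(iii) (Smoothness) On $\mathbb B\times[-3A,3A]^r$, $\ln f$ is four times continuously differentiable in $(\beta,\pi)$. It and these derivatives are uniformly bounded and uniformly Lipschitz in $x$.

(iv) (Identification) There is $c>0$ such that, on the same domain,
$$
\mathsf h^2\big(f(\cdot\mid y^-,x;\beta,\pi),f(\cdot\mid y^-,x;\beta,\pi')\big)\ge c|\pi-\pi'|^2 .
$$
With $f_{it}(\theta)$ the density in (2.1), for all $\theta_0\in\Theta_0$ and $\theta\in\Theta$,
$$
n^{-1}\textstyle\sum_{i,t}\mathbb E\,\mathsf h^2\big(f_{it}(\theta),f_{it}(\theta_0)\big)\ge c|\beta-\beta_0|^2 .
$$

**Assumption 2.2 (Partial effects).** On the same domain, $\Delta$ is three times continuously differentiable in $(\beta,\pi)$. It and these derivatives are bounded and Lipschitz in $x$. We write $\|\Delta\|$ for the smallest constant that bounds all of them and their Lipschitz constants.

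*Remark 1.* The likelihood need not be concave. Apart from identification, the covariates form an arbitrary bounded array. Section 4 reduces Assumption 2.1(iv) to noncollinearity in standard models.

## 3. Characterization of a Universal Robust Prior

### 3.1 The Bias of a Posterior

Let $S=\partial_\theta L(\theta_0)$ and $\mathcal I=\mathbb E SS'$. The least favorable direction for $\psi$ is the solution $v=(b,a_1,\dots,a_N,c_1,\dots,c_T)$ of

$$
\mathcal I v=n\,\mathbb E\,\partial_\theta\psi(\theta_0),\qquad \textstyle\sum_tc_t=0. \tag{3.1}
$$

Define

$$
\psi^*=\psi(\theta_0)+v'S/n,\qquad V=v'\mathcal Iv/n,\qquad \xi=\sqrt n\,\{\psi(\theta)-\psi^*\}.
$$

The infeasible estimator $\psi^*$ has an error with mean zero and variance $V/n$, the information bound. A prior is robust if $\xi$ is approximately $\mathcal N(0,V)$ under the posterior.

To describe the bias, put $J_{it}=-\mathbb E_\theta\,\partial_{\pi\pi'}\ell_{it}$ and $G_{it}=\mathbb E_\theta[\partial_\pi\Delta_{it}+(\partial_{\pi\beta'}\ell_{it})b]$. These are functions of $\theta$, with $v$ held fixed. Let $\theta^{j,\varphi}$ be $\theta_0$ with $\phi_j$ replaced by $\varphi$, and define

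$$
\rho_i(\varphi)=\Big(\sum_tJ_{it}\Big)^{-1}\sum_t(G_{it}-J_{it}c_t),\qquad
\rho_t(\varphi)=\Big(\sum_iJ_{it}\Big)^{-1}\sum_i(G_{it}-J_{it}a_i), \tag{3.2}
$$

evaluated at $\theta^{i,\varphi}$ and $\theta^{t,\varphi}$ respectively. By (3.1), $\rho_j(\phi_{j0})=v_j$. Set

$$
\mathcal D=\sum_j\operatorname{tr}\partial\rho_j(\phi_{j0}),\qquad
\mathcal B_p(\theta)=\frac{v'\partial_\theta\ln p(\theta)+\mathcal D}{\sqrt n}. \tag{3.3}
$$

Call a prior *moderate* if it is positive and continuously differentiable on $\Theta$, is integrable or shift invariant, and satisfies

$$
|\partial_\beta\ln p|\le Md,\qquad \max_j|\partial_{\phi_j}\ln p|\le M \tag{3.4}
$$

with $M=d^{1/4}$.

**Theorem 1.** *Suppose Assumptions 2.1 and 2.2 hold and $\|\Delta\|\le1$. There are random variables $\varepsilon_n$, with $\mathbb E\varepsilon_n^2\to0$ uniformly in $\theta_0$ and $\Delta$, such that*

$$
\big|\Pi_p\big[(\xi-\mathcal B_p)h(\xi)-Vh'(\xi)\big]\big|\le\varepsilon_n\,(1+\Pi_p|\xi|)
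$$

*for every moderate prior $p$ and every continuously differentiable $h$ with $|h(0)|\le1$ and $|h'|\le1$.*

When $\mathcal B_p$ is nearly constant, this is Stein's identity for $\mathcal N(\mathcal B_p,V)$. The bound holds for all moderate priors simultaneously, so it applies to a prior selected by the data.

*Remark 2.* Consider static binary choice with information $w_{it}=w(X_{it}'\beta+\pi_{it})$ per observation. Then
$$
\partial\rho_i(\alpha_{i0})=\frac{\sum_t\{\partial_{\pi^2}\Delta_{it}-w_{it}'\,(X_{it}'b+a_i+c_t)\}}{\sum_tw_{it}},
$$
where $w_{it}'$ is the derivative of $w$, and likewise for $\rho_t$. The prior $\prod_i(\sum_tw_{it})\prod_t(\sum_iw_{it})$ cancels the terms in $w'$. For the logit this is Prior SE of Yan et al. (2026). For the probit it is a two-way version of the prior of Lancaster (2000). The terms in $\partial_{\pi^2}\Delta$ remain, and they are the APE bias found by Yan et al.

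### 3.2 A Robust Prior for Generic Models

For a density $g$ on $\mathbb R^{rd}$, a vector field $F$ and a small step $\tau$, define

$$
(\mathsf T_Fg)(\phi)=g(\phi+\tau F(\phi))\,\det(I+\tau\,\partial F(\phi)),\qquad
R_F(g,\phi)=F'\partial_\phi\ln g+\operatorname{div}F .
$$

To first order, $\ln\mathsf T_Fg-\ln g=\tau R_F$. For the field with components $\rho_j$, the value $R_F(g,\phi_0)$ is the numerator of (3.3). Thus the bias is the score for deforming the random effects density. We construct a prior under which all such scores are small.

Set
$$
K=\lceil(\ln d)^{1/4}\rceil,\qquad \tau=e^{-K^2},\qquad \kappa=K^{-1/4}.
$$
For $t>K$, let $\widetilde X_{it}$ be $(X_{it},\dots,X_{i,t-K})$ with each coordinate rounded down to a multiple of $e^{-K}$. A *layer* is a vector field of one of two forms.

- An *individual layer* is based on a list of periods $t_1,\dots,t_K>K$. It has $F_i(\phi)=P(\alpha_i;\widetilde X_{it_1},\dots,\widetilde X_{it_K})$ for all $i$.
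- A *time layer* is based on a list of individuals $i_1,\dots,i_K$. It has $F_t(\phi)=P(\gamma_t,\dots,\gamma_{t-K};\widetilde X_{i_1t},\dots,\widetilde X_{i_Kt})$ for all $t>K$.

All other components are zero, and lists may contain repetitions. For each value of its covariate arguments, $P$ is an $\mathbb R^r$-valued trigonometric polynomial, of period $2A$ and degree at most $e^K$ in each scalar effect argument. These functions form a linear space of dimension $e^{O(K^3)}=d^{o(1)}$. We give it the norm

$$
\|P\|_*=\sup|P|+\sum_k\sup|\partial_kP|+\max_{k,l}\sup|\partial_k\partial_lP|,
$$

where $k$ and $l$ range over the scalar effect arguments.

Let $\mathsf Q$ be the law of the layer obtained by choosing one of all these lists uniformly, and then $P$ uniformly from the unit ball. For such a layer, $\tau F$ is a contraction in the maximum norm. Hence $\mathsf T_F$ maps densities to densities.

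**Prior U (universal prior).**

1. Draw a depth $m\ge0$ with $\Pr(m\ge l)=\exp(-\kappa\tau d\,l)$.
2. Draw $F_1,\dots,F_m$ independently from $\mathsf Q$. Set $g=\mathsf T_{F_m}\cdots\mathsf T_{F_1}g_0$, where $g_0$ is a product of standard logistic densities.
3. Draw $\phi$ from $g$ and $\beta$ uniformly from $\mathbb B$. Condition the joint law on $\theta\in\Theta$.

We write $\Pi$ for the joint posterior of $\theta$ and the layers. Let
$$
\mathcal A=\{m\tau\le K^{3/4}\}
$$
be the event that the composition is not too deep.

### 3.3 Asymptotic Distribution and Inference

Now let $\psi=(\psi_1,\psi_2,\dots)$ be a fixed finite or infinite list of estimands with $\sum_l\|\Delta_l\|^2<\infty$. Then $\xi$ takes values in $\ell^2$, and $V$ has entries $v_k'\mathcal Iv_l/n$, where $v_l$ is the direction for $\psi_l$. Let $d_{BL}$ be the distance between laws generated by 1-Lipschitz functions bounded by one. Let $W_2$ be the quadratic Wasserstein distance.

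**Theorem 2 (Universal robustness).** *Use Prior U. For every model satisfying Assumption 2.1, and every such list of estimands satisfying Assumption 2.2, the following hold.*

*(i) Uniformly over $\theta_0\in\Theta_0$,*
$$
d_{BL}\big(\Pi(\xi\in\cdot),\mathcal N(0,V)\big)\le2\,\Pi(\mathcal A^c)+o_P(1).
$$

*(ii) There is a set $\mathcal E_n\subset[-A_0,A_0]^{rd}$, not depending on $\beta_0$ or $\psi$, whose relative volume is at most $\exp\{-\tfrac12d(\ln d)^{1/8}\}$ for large $d$. Uniformly over $\beta_0\in\mathbb B_0$ and $\phi_0\in[-A_0,A_0]^{rd}\setminus\mathcal E_n$, we have $\mathbb E\,\Pi(\mathcal A^c)\le e^{-d}$ and*
$$
W_2\big(\Pi(\xi\in\cdot),\mathcal N(0,V)\big)=o_P(1).
$$

The set $\mathcal E_n$ may depend on the model, the covariates and the initial values. The infinite list allows simultaneous inference on all estimands $\sum_lu_l\psi_l$ with $\sum_lu_l^2\le1$.

**Corollary 3.1.** *In the setting of Theorem 2(ii), let $\psi$ be scalar with $V$ bounded away from zero, as it is for each component of $\beta$. Then*
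$$
\sqrt{n/V}\,\{\widehat\psi-\psi(\theta_0)\}\to_d\mathcal N(0,1),\qquad n\operatorname{Var}_\Pi(\psi)-V\to_P0,
$$
*and equal-tailed credible intervals have asymptotically correct coverage.*

**Corollary 3.2.** *Suppose $\phi_0$ is drawn from a law on $[-A_0,A_0]^{rd}$ that may depend on the covariates and initial values. Suppose its Kullback–Leibler divergence from the uniform law is $o(d(\ln d)^{1/8})$. Then $\Pr(\phi_0\in\mathcal E_n)\to0$. Hence the $W_2$ limit in Theorem 2(ii) and the conclusions of Corollary 3.1 hold under the joint law of effects and outcomes.*

*Remark 3.* The condition in Corollary 3.2 holds if each effect has a density bounded by a constant, given the covariates, the initial values and the preceding effects. These densities may be discontinuous and may differ for every individual and period. Time effects may be serially dependent. The condition fails when covariate means reveal the effects up to an error of order $T^{-1/2}$, as in the Monte Carlo design of Yan et al. (2026).

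## 4. Model-Specific Implications

### 4.1 Discrete Choice Panels

Consider binary choice with index $D_{it}'\beta+\pi_{it}$, where $D_{it}$ collects covariates and lagged outcomes. Suppose the link is smooth with a positive derivative. On compact sets, the Hellinger distance is comparable to the difference between indices. Assumption 2.1(iv) then follows from the noncollinearity condition

$$
\min_{a,c}\ n^{-1}\textstyle\sum_{i,t}\mathbb E(D_{it}'b+a_i+c_t)^2\ge c_0|b|^2\quad\text{for all }b,
$$

with $c_0>0$. The same argument applies to multinomial logit, with one effect for each non-baseline category. It also applies to ordered choice when one cutoff is fixed and the cutoffs are separated on $\mathbb B$.

One posterior therefore corrects slopes, cutoffs and APEs. In dynamic binary choice it also corrects the average marginal dynamic effect and the average local long-run participation probability, since both satisfy Assumption 2.2.

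### 4.2 Predetermined Regressors

Include next period's predetermined regressor in $Y_{it}$. Suppose its density, given the current outcome and $(Y_{it}^-,X_{it})$, is the same for all $i$ and $t$, does not involve $\theta$, and satisfies Assumption 2.1(iii). This factor cancels from the posterior, and Prior U does not use it. Theorem 2 thus applies although the feedback process is unknown. Feedback that depends directly on the effects is covered only if it is modeled.

### 4.3 Limits of Smooth Priors

The densities $g$ in Prior U have derivatives that can grow with $d$. Some growth is necessary.

**Theorem 3.** *Consider the static logit model with $N=T$ even and $X_{it}=1\{i+t\text{ even}\}$, and let $\mathbb B_0$ have nonempty interior. Let $p$ be any sequence of twice continuously differentiable, shift-invariant priors that do not depend on the outcomes. Suppose that (3.4) holds for some $M=M_n\in[1,d^{1/4}]$, and that*

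$$
\|\partial_{\phi\phi'}\ln p\|\le M,\qquad|\partial_{\phi\beta}\ln p|\le M\sqrt d,\qquad|\partial_{\beta^2}\ln p|\le Md .
$$

*There is $c>0$ such that, for each large $d$, one can find $\beta_0\in\mathbb B_0$, a cube of side $c/M$ in $[-A_0,A_0]^{rd}$, and an estimand $\psi$, equal to $\beta$ or to the APE of $X$, with the following property. Uniformly over $\phi_0$ in the cube,*
$$
\Pr\{\sqrt n\,|\widehat\psi-\psi^*|\ge c\}\to1 .
$$

For bounded $M$ these are the derivative orders used by Yan et al. (2026), with the gradient bounded coordinatewise. The uniform law on the cube then has bounded conditional densities. So no such prior has the property in Corollary 3.2, even if it is designed for this model and this APE. For larger $M$, the theorem shows that an exceptional set remains. It says nothing about still rougher priors.

### 4.4 Guidance for Practitioners

Given the layers, Prior U has a closed-form density with a block triangular Jacobian. On $\mathcal A$ it has $d^{o(1)}$ hyperparameters. One evaluation then costs $d^{1+o(1)}$ operations, against order $d^2$ for the likelihood.

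The probability $\Pi(\mathcal A^c)$ should be reported with the results. If it is small, Theorem 2(i) supports the credible intervals without any assumption on the distribution of the effects. If it is not, a model-specific correction is needed.

The intervals concern the sample APE, so inference on a population APE must add its sampling variation. Our error bounds decrease logarithmically. We make no claim about finite-sample accuracy or about the mixing time of a posterior sampler.

## 5. Concluding Remarks

For smooth models with bounded log-densities and comparable panel dimensions, one prior removes the first-order bias of common parameters and smooth partial effects, at all but a very small set of bounded effects. Such a prior does not need a correct model for the effects. It needs a family of models that is closed under small displacements of them.

It remains open whether an explicit model-free prior can dispense with the exceptional set. Unbounded log-densities and panels with $N/T\to\infty$ are also outside the present results.

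## Appendix A. Dependence, Information and Quadratic Forms

Throughout, $d$ is large and $\|\Delta\|\le1$ unless stated otherwise. Constants $c,C$ and $\lambda\in(0,1)$ depend only on the dimensions and the constants in Assumption 2.1. A quantity is *negligible* if it is uniformly $O(d^{-k})$ for every $k$. A *cell function* is a function of $(Y_{it}^-,Y_{it})$.

**Lemma A.1.** *Let $\beta\in\mathbb B$, and let $(\pi_{it})$ be any array in $[-3A,3A]^r$.*

*(i) For $s\ge t$, the law of $(Y_{is}^-,Y_{is},Y_{i,s+1},\dots)$ given $Y_{it}^-$ varies with $Y_{it}^-$ by at most $C\lambda^{s-t}$ in total variation.*

*(ii) If cell functions satisfy $|\zeta_{it}|\le b_{it}$, then $\sum(\zeta_{it}-\mathbb E\zeta_{it})$ is sub-Gaussian with variance proxy $C\sum b_{it}^2$.*

*(iii) Let $\zeta_{it}$ be a bounded cell function, possibly depending on $\pi_{it}$ with two bounded derivatives. Every first or second derivative of $\mathbb E\zeta_{it}$ in $\pi_{i1},\dots,\pi_{it}$ is $O(\lambda^{t-s})$, where $s$ is the earliest period differentiated.*

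*Proof.* We have $f\ge c$. Two copies of a row can therefore be coupled so that, in each block of $q$ periods, their outcomes coincide with probability at least $c^q$. They then agree forever. This proves (i).

For (ii), reveal the outcomes one at a time, row by row. By (i), the Doob martingale increment at $(i,t)$ is at most $C\sum_{s\ge t}\lambda^{s-t}b_{is}$. By Young's inequality, the squares of these bounds sum to at most $C\sum b_{it}^2$. Azuma's inequality applies.

For (iii), differentiating once or twice in $\pi_{is}$, $s<t$, multiplies the integrand by $\partial f/f$ or $\partial^2f/f$ at period $s$. This factor is bounded and has mean zero given the past. By (i), the mean of $\zeta_{it}$ given the outcomes through $s$ is within $C\lambda^{t-s}$ of a constant. The derivative is thus $O(\lambda^{t-s})$, also conditionally on $Y_{is}^-$. Derivatives in $\pi_{it}$ alone are bounded.

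For a mixed derivative with $s<s'$, differentiate first in $\pi_{is'}$. The result is the expectation of a function of $Y_{is'}^-$ bounded by $C\lambda^{t-s'}$. The preceding argument adds the factor $\lambda^{s'-s}$. ∎

Let $\Gamma$ be diagonal, with entries $d^{-1}$ for $\beta$ and $d^{-1/2}$ for $\phi$. Following the normalization device of Fernández-Val and Weidner (2016), define

$$
z=\Gamma^{-1}(\theta-\theta_0),\qquad
L^+=L-\frac n2\Big|\frac1T\sum_t(\gamma_t-\gamma_{t0})\Big|^2,\qquad
H=-\Gamma\,\mathbb E\,\partial_{\theta\theta'}L^+(\theta_0)\,\Gamma .
$$

Blocks always refer to $\beta$ and the individual $\phi_j$. Let $H_0$ be the block diagonal part of $\Gamma\mathcal I\Gamma$.

**Lemma A.2.**

*(i) On $\Theta$, $\mathbb E[L^+(\theta)-L^+(\theta_0)]\le-c|z|^2$. The eigenvalues of $H$, $H_0$ and every $J_{it}$ lie in $[c,C]$.*

*(ii) The matrix $H^{-1}-H_0^{-1}$ has bounded Frobenius norm. For each effect block $j$, $|(H^{-1}y)_j|\le C(|y_j|+d^{-1/2}|y|)$.*

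*(iii) Equation (3.1) has a unique solution, and its coordinates are bounded by $C$.*

*Proof.* The first part of Assumption 2.1(iv) and the triangle inequality give
$$
|\pi_{it}-\pi_{it0}|\le C\{\mathsf h(f_{it}(\theta),f_{it}(\theta_0))+|\beta-\beta_0|\}.
$$
Kullback–Leibler divergence dominates $\mathsf h^2$. The second part of the assumption therefore yields
$$
\mathbb E[L(\theta_0)-L(\theta)]\ge c\Big(n|\beta-\beta_0|^2+\sum_{i,t}|\pi_{it}-\pi_{it0}|^2\Big).
$$
Adding the penalty makes the right side comparable to $|z|^2$. Letting $\theta\to\theta_0$ gives $H\ge cI$. Letting $\pi'\to\pi$ in Assumption 2.1(iv) bounds the conditional information about $\pi$ from below, and hence $J_{it}$. The blocks of $H_0$ are the $\beta$-block of $H$ and sums of the $J_{it}/d$. The upper bounds follow from smoothness.

The entries of $H_1=H-H_0$ are $O(d^{-1})$ between effects and $O(d^{-1/2})$ between $\beta$ and an effect. So $H_1$ has bounded Frobenius norm, and its effect rows have norm $O(d^{-1/2})$. Part (ii) follows from $H^{-1}=H_0^{-1}-H_0^{-1}H_1H^{-1}$.

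For (iii), the vector $y=n\mathbb E\partial_\theta\psi(\theta_0)$ is orthogonal to shifts, and $\mathcal I$ annihilates them. Put $v=\Gamma H^{-1}\Gamma y$. Multiplying the penalized equations by shift vectors gives $\sum_tc_t=0$, and hence $\mathcal Iv=y$. Every solution of (3.1) solves the penalized equations, so $v$ is unique. Finally, $|\Gamma y|\le Cd$ and $|(\Gamma y)_j|\le C\sqrt d$. Parts (i) and (ii) now bound $v$. ∎

Call a matrix *almost diagonal* if it is the sum of a block diagonal matrix with bounded blocks and a matrix with bounded Frobenius norm. Products of such matrices are almost diagonal.

**Lemma A.3.** *Let each of $s$ and $w$ be $\Gamma$ times the centered gradient at $\theta_0$ of a sum $\sum\zeta_{it}(\beta,\pi_{it})$ of cell functions with bounded gradients. Their inner products with unit vectors have bounded fourth moments. If $\Omega$ is nonrandom and almost diagonal, then $\operatorname{Var}(w'\Omega s)\le Cd$.*

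*Proof.* The first claim follows from Lemma A.1(ii). A matrix of dimension $O(d)$ with bounded Frobenius norm has nuclear norm $O(\sqrt d)$. By its singular value decomposition and the first claim, it contributes $O(\sqrt d)$ in $L^2$.

It remains to treat block diagonal $\Omega$. The $\beta$-block contributes $O(1)$. The individual blocks give $N$ independent terms with bounded variances.

The time blocks give $d^{-1}\sum_{i,k}\Sigma_{ik}$, where $\Sigma_{ik}$ is a sum over $t$ of products of centered bounded cell functions from rows $i$ and $k$. The $\Sigma_{ii}$ are independent and $O(T)$. For $i\ne k$, $\Sigma_{ik}$ has mean zero given either row, and $\mathbb E\Sigma_{ik}^2\le CT$ by Lemma A.1(ii). Such terms are uncorrelated unless they have the same pair of indices. The variance is therefore $O((NT^2+N^2T)/d^2)=O(d)$. ∎

## Appendix B. Proof of the Main Results

Define

$$
U(\theta)=n\psi(\theta)+v'\partial_\theta L(\theta)=\sum_{i,t}U_{it}(\beta,\pi_{it}),
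$$

so that $U(\theta_0)=n\psi^*$. The $U_{it}$ have three bounded derivatives. By (3.1), $\mathbb E\partial_\theta U(\theta_0)=0$. Put $\eta=d^{-1/12}$.

**Lemma B.1.** *There are an event $\mathcal G$ with negligible complement and random variables $\delta_n$ with $\mathbb E\delta_n^2\le Cd^{-1/15}$ such that the following holds on $\mathcal G$ for every moderate prior. Outside a set of negligible posterior probability, some shift of $\theta$ satisfies*

$$
|z|\le C\sqrt d\ln d,\qquad\max_j|\phi_j-\phi_{j0}|\le\eta, \tag{B.1}
$$

$$
|U(\theta)-U(\theta_0)-\mathcal D|\le d\,\delta_n,\qquad|v'\partial_\theta\psi(\theta)-V|\le\delta_n. \tag{B.2}
$$

*Proof.* *Step 1) The event $\mathcal G$.* Let $L_j$ be the part of $L$ from row or column $j$. Let $\mathcal G$ be the event that:

(a) $\sup_\Theta|L-\mathbb EL|\le d^{3/2}\ln d$;

(b) $|L_j(\theta^{j,\varphi})-\mathbb EL_j(\theta^{j,\varphi})|\le\sqrt d\ln d$ for all $j$ and all $\varphi\in[-2A,2A]^r$;

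(c) each centered first or second derivative of $\ell_{it}$ or $U_{it}$ at $\theta_0$, viewed as an $N\times T$ array, has row and column sums bounded by $\sqrt d\ln d$, total bounded by $d\ln d$, and spectral norm at most $d^{3/4}\ln d$;

(d) $|v'\partial_\theta\psi(\theta_0)-V|\le\eta$.

Lemma A.1(ii) shows that the complement is negligible. For (a), use a $1/n$-net of $\Theta$ modulo shifts, which has $e^{O(d\ln d)}$ points. For (b), use a net of polynomial size. For the spectral norm of an array $\Xi$, conditioning on one row bounds each off-diagonal entry of $\Xi\Xi'$ by $\sqrt d\ln d$. Then $\|\Xi\|^2\le CT+N\sqrt d\ln d$.

Work on $\mathcal G$ from now on. If $p$ is integrable, replace it by its integral over shifts. This preserves the Lipschitz bounds implied by (3.4). The probability measure $\Pi^+\propto e^{L^+}p\,1_\Theta\,d\theta$ gives shift-invariant quantities the same law as $\Pi_p$, because the penalty integrates to the same constant along each orbit of shifts.

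*Step 2) Concentration in mean square.* On $\Theta$ we have $|\ln p(\theta)-\ln p(\theta_0)|\le Cd^{5/4}$. By (a) and Lemma A.2,
$$
L^+(\theta)-L^+(\theta_0)\le-c|z|^2+2d^{3/2}\ln d .
$$
On the cube of side $1/n$ around $\theta_0$, which has volume at least $e^{-Cd\ln d}$, this difference is at least $-C$. Hence $\Pi^+(|z|>d^{4/5})\le e^{-cd^{8/5}}$.

*Step 3) Concentration of each effect.* Let $\theta\in\Theta$ with $|z|\le d^{4/5}$. Then $|\beta-\beta_0|$ and $d^{-1}\sum_j|\phi_j-\phi_{j0}|$ are at most $d^{-1/5}$. Averaging $\pi_{it}$ over rows and columns shows that every $\phi_j$ lies in $[-3A/2,3A/2]^r$.

Suppose $|\phi_j-\phi_{j0}|>\eta$, and move $\phi_j$ to any point within $1/n$ of $\phi_{j0}$. Replacing the other arguments of $L_j$ by their true values changes it by $O(d^{4/5})$. The move changes the penalty by $O(d^{4/5})$. By (b) and Assumption 2.1(iv), the move therefore increases $L^+$ by at least
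$$
cd\eta^2-Cd^{4/5}\ge cd^{5/6}/2 .
$$
Make this move successively for all such $j$. The norm $|z|$ does not increase, all indices stay in $[-3A,3A]^r$, and the final point lies in $\Theta$. If $k$ coordinates are moved, $\ln p$ changes by at most $Ckd^{1/4}$.

Integrate over the old and new values of the moved coordinates, and sum over the possible sets of such coordinates. This gives
$$
\Pi^+\Big(|z|\le d^{4/5},\ \max_j|\phi_j-\phi_{j0}|>\eta\Big)\le\sum_{k\ge1}\big(Cd\,n^re^{Cd^{1/4}-cd^{5/6}/2}\big)^k ,
$$
which is negligible. So $\Pi^+$ concentrates on
$$
\mathcal U=\{|z|\le d^{4/5},\ \max_j|\phi_j-\phi_{j0}|\le\eta\}\subset\Theta .
$$

*Step 4) Comparison with a Gaussian law.* Put
$$
s=\Gamma S,\qquad w=\Gamma\partial_\theta U(\theta_0),\qquad B=\Gamma\,\mathbb E\partial_{\theta\theta'}U(\theta_0)\,\Gamma .
$$
The matrix $B$ is almost diagonal. By (c), $|s|+|w|\le C\sqrt d\ln d$, and the centered Hessians of $L$ and $U$, scaled by $\Gamma$, have norm $O(d^{-1/4}\ln d)$. Taylor's theorem gives, on $\mathcal U$,

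$$
\begin{aligned}
L^+(\theta)-L^+(\theta_0)&=s'z-\tfrac12z'Hz+O(\eta|z|^2),\\
U(\theta)-U(\theta_0)&=w'z+\tfrac12z'Bz+O(\eta|z|^2).
\end{aligned}\tag{B.3}
$$

Also $|\ln p(\theta)-\ln p(\theta_0)|\le Cd^{1/4}|z|$.

Let $\widehat z=H^{-1}s$ and $e=z-\widehat z$. Let $\mathsf N$ be the law under which $e\sim\mathcal N(0,H^{-1})$. On $\mathcal U$, the log-density of $\Pi^+$ relative to $\mathsf N$ is a constant plus $O(\eta|e|^2+\eta d\ln^2d)$.

By Lemma A.2(ii), each effect block of $\widehat z$ is $O(\ln d)$. The event that all coordinates of $e$ are bounded by $\ln d$ is therefore contained in $\mathcal U$. It has $\mathsf N$-probability at least one half, which bounds the constant from above. By the Cauchy–Schwarz inequality, every set $\mathcal C$ satisfies

$$
\Pi^+(\mathcal C\cap\mathcal U)\le\exp(Cd^{11/12}\ln^2d)\,\mathsf N(\mathcal C)^{1/2}. \tag{B.4}
$$

Consider the three events
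$$
|e|^2>d\ln^2d,\qquad|(w+B\widehat z)'e|>d^{29/30},\qquad|e'Be-\operatorname{tr}(BH^{-1})|>d^{29/30}.
$$
Gaussian tail bounds and Bernstein's inequality for weighted chi-square sums give each an $\mathsf N$-probability of at most $2\exp(-cd^{14/15}/\ln^2d)$. By (B.4) they are negligible under $\Pi^+$. This proves (B.1), and with (d) the second bound in (B.2). Moreover, (B.3) becomes

$$
U(\theta)-U(\theta_0)=w'H^{-1}s+\tfrac12s'H^{-1}BH^{-1}s+\tfrac12\operatorname{tr}(BH^{-1})+O(d^{29/30}). \tag{B.5}
$$

*Step 5) Identification of the constant.* The two quadratic forms in (B.5) do not depend on $p$. By Lemma A.3, they differ from their means by $O(\sqrt d)$ in $L^2$.

The matrix $\mathbb Ess'$ differs from $H$ by a bounded matrix of rank $r$, and $\|\mathbb Ews'\|\le C$. The mean of the first three terms of (B.5) is therefore
$$
\operatorname{tr}\{H^{-1}(B+\mathbb Ews')\}+O(1)=\operatorname{tr}\{H_0^{-1}(B+\mathbb Ews')\}+O(\sqrt d),
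$$
where the equality uses Lemma A.2(ii).

Let $\Phi(\theta)=\mathbb E_\theta\partial_\theta U(\theta)$. Differentiating under the integral gives $B+\mathbb Ews'=\Gamma\,\partial\Phi(\theta_0)\,\Gamma$. By (3.2),
$$
\Phi_j(\theta^{j,\varphi})=\Big(\sum J_{it}\Big)\{\rho_j(\varphi)-v_j\},
$$
with the sum over row or column $j$. The last factor vanishes at $\phi_{j0}$. Block $j$ thus contributes $\operatorname{tr}\partial\rho_j(\phi_{j0})$ to the trace, and the $\beta$-block contributes $O(1)$. The mean is $\mathcal D+O(\sqrt d)$, which completes (B.2). ∎

**Proof of Theorem 1.** Let $\chi\in[0,1]$ be a function of $(\beta,(\pi_{it}))$ with bounded Lipschitz constant in the maximum norm. Choose it to equal one on a fixed neighborhood of the truth and zero near the boundary of $\Theta$.

The derivative of $\chi\,h(\xi)e^Lp$ in the direction $v$ integrates to zero. We always have $|\xi|\le Cd$, $|v'\partial_\theta L|\le Cd^2$ and $|\mathcal B_p|\le Cd^{1/4}$. On $\mathcal G$, Lemma B.1 lets us remove $\chi$ at negligible cost. Hence
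$$
\Pi_p\big[h(\xi)\,n^{-1/2}v'\partial_\theta(L+\ln p)+h'(\xi)\,v'\partial_\theta\psi\big]
$$
is negligible. By the definition of $U$,
$$
n^{-1/2}v'\partial_\theta(L+\ln p)=-\xi+\mathcal B_p+n^{-1/2}\{U(\theta)-U(\theta_0)-\mathcal D\}.
$$
Apply (B.2) and $|h(\xi)|\le1+|\xi|$. The theorem follows with $\varepsilon_n=C(\delta_n+d^{-1})$ on $\mathcal G$ and $\varepsilon_n=Cd$ off $\mathcal G$. ∎

The next three lemmas concern Prior U. Let $M_1(g)$ be the supremum of the absolute first partial derivatives of $\ln g$, and let $M_2(g)=\sup\|\partial^2\ln g\|$. Define
$$
\mathfrak R(g,\phi)=\sup\{|R_F(g,\phi)|:\ F\text{ is a layer with }\|P\|_*\le1\}.
$$

**Lemma B.2.** *On $\mathcal A$, $M_1(g)\le e^{CK^{3/4}}$ and $M_2(g)\le e^{2K}$.*

*Proof.* For a layer in the unit ball, the absolute row and column sums of $\partial F$ are bounded by a constant. The matrix is block triangular, so
$$
\ln\det(I+\tau\partial F)=\sum_j\ln\det(I_r+\tau\partial_{\phi_j}F_j).
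$$
Each scalar variable enters $O(K)$ components of $F$, and each component has $O(K)$ effect arguments. Second derivatives are bounded by one. Third derivatives are $O(e^K)$, by Bernstein's inequality for trigonometric polynomials. The chain rule gives
$$
\begin{aligned}
M_1(\mathsf T_Fg)&\le(1+C\tau)M_1(g)+C\tau K,\\
M_2(\mathsf T_Fg)&\le(1+C\tau)M_2(g)+C\tau K^2\{M_1(g)+e^K\}.
\end{aligned}
$$
Both quantities are bounded for $g_0$. Iterate at most $K^{3/4}/\tau$ times. ∎

**Lemma B.3.** *For every data set, $\Pi(\mathcal A\cap\{\mathfrak R(g,\phi)>10\kappa d\})\le e^{-\kappa\tau d}$, which is negligible.*

*Proof.* Fix $(g,\phi)$ in this event. Since $R_F$ is linear in $P$, there are a list and a $P_0$ with $\|P_0\|_*\le1/2$ and $R_F>5\kappa d$.

We have $|R_F|\le Cd(1+M_1)\|P\|_*$. By Lemma B.2, every $P$ with $\|P-P_0\|_*\le e^{-K}$ therefore has $R_F\ge4\kappa d$. For these layers,
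$$
\ln\mathsf T_Fg(\phi)-\ln g(\phi)\ge\tau R_F-C\tau^2d(1+M_2)\ge3\kappa\tau d .
$$
Comparing volumes of balls shows that their $\mathsf Q$-probability is at least $d^{-K}\exp(-Ke^{CK^3})=\exp(-d^{o(1)})$. Since $\kappa\tau d=d^{1-o(1)}$,

$$
g(\phi)\le e^{-2\kappa\tau d}\int\mathsf T_Fg(\phi)\,\mathsf Q(dF). \tag{B.6}
$$

Let $\bar g$ be the prior mean of $g$ before conditioning on $\Theta$. Because the depth is geometric,
$$
\bar g=(1-e^{-\kappa\tau d})g_0+e^{-\kappa\tau d}\int\mathsf T_F\bar g\;\mathsf Q(dF).
$$
For fixed $\phi$, integrate (B.6) over the sequences of layers for which the event occurs. The result is at most $e^{-\kappa\tau d}\bar g(\phi)$. So the event has prior probability at most $e^{-\kappa\tau d}$ given $\theta$. The outcomes are independent of the layers given $\theta$, so the same bound holds under the posterior. ∎

**Lemma B.4.** *On $\mathcal A$, if some shift of $\theta$ satisfies (B.1), then*
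$$
|v'\partial_\theta\ln g(\phi)+\mathcal D|\le C\,\mathfrak R(g,\phi)+Cde^{-cK}.
$$

*Proof.* We construct a finite sum $F^*$ of layers whose norms add up to at most $C$, such that

$$
|F_j^*(\phi_0)-v_j|+\|\partial_{\phi_j}F_j^*(\phi_0)-\partial\rho_j(\phi_{j0})\|\le Ce^{-cK} \tag{B.7}
$$

for all individuals and all periods $t>K$.

*Step 1) Finite memory.* In $\rho_i$, restrict the sums to $t>K$. This changes its value and derivative by $O(K/T)$.

Next compute $J_{it}$ and $G_{it}$ for a chain started in period $t-K$ from one fixed vector of lags. This changes their values and first derivatives by $O(K\lambda^{K/2})$ in total. Indeed, derivatives in $\pi_{is}$ with $s<t-K/2$ are $O(\lambda^{t-s})$ for both chains, by Lemma A.1(iii). The values and the remaining derivatives are expectations of bounded functions of the path from period $t-K/2$ on, and Lemma A.1(i) compares them.

Finally, round the covariates. By the Lipschitz assumptions, this adds an error $O(K^2e^{-K})$.

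The modified $J_{it}$ are still averages of conditional information matrices, so their eigenvalues lie in $[c,C]$. Hence the values and derivatives of the $\rho_j$ have changed by $O(e^{-cK})$.

For $\rho_i$, regard the modified terms as functions of $(\alpha_i,\widetilde X_{it})$, with the time effects fixed at the truth. For given $t$, these functions are the same for all $i$. For $\rho_t$, regard them as functions of $(\gamma_t,\dots,\gamma_{t-K},\widetilde X_{it})$, with the individual effects fixed at the truth. For given $i$, these functions are the same for all $t>K$.

Compose each scalar effect argument with a smooth $2A$-periodic map into $[-A,A]$ that is the identity near $[-A_0,A_0]$. By Lemma A.1(iii), the entries of the resulting functions have norm $\|\cdot\|_*$ bounded by $C$, uniformly in $K$.

*Step 2) Expansion of the inverse.* Choose constants $\mu>0$ and $\lambda<1$ such that $\|I-\mu J_{it}\|\le\lambda$. The Neumann series gives
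$$
\rho_i=\mu\sum_{k\ge0}\ \operatorname*{avg}_{t_0,\dots,t_k>K}\ (I-\mu J_{it_1})\cdots(I-\mu J_{it_k})\,(G_{it_0}-J_{it_0}c_{t_0}).
$$
The same formula holds for $\rho_t$, with averages over individuals and $a_{i_0}$ in place of $c_{t_0}$.

By the product rule, each product of order $k$ has norm at most $C(1+k)^2\lambda^k$. Discarding $k\ge K$ costs $O(e^{-cK})$. Each remaining product involves at most $K$ periods or individuals, so it has the arguments permitted in a layer. The norms, weighted as in the averages, sum to at most $C$.

*Step 3) Trigonometric approximation.* Replace each product by its Fejér mean of degree $\lfloor e^K\rfloor$ in every scalar effect argument. This is convolution with a probability density, so the norm does not increase. The Fejér kernel has first absolute moment $O(Ke^{-K})$, and there are $O(K)$ arguments. Values and first derivatives thus change by $O(K^2e^{-K})$ times the norm. The resulting sum $F^*$ satisfies (B.7).

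*Step 4) Evaluation at $\phi$.* Translating the effect arguments preserves the space of layers and its norm. Translate $F^*$ by the shift in (B.1). At $\phi$, its values and diagonal derivatives then differ from those in (B.7) by $O(K\eta)$. The first $K$ periods contribute $O(K(1+M_1))$. Therefore
$$
\big|R_{F^*}(g,\phi)-v'\partial_\theta\ln g(\phi)-\mathcal D\big|\le Cd(1+M_1)e^{-cK}.
$$
Lemma B.2 absorbs $M_1$, after reducing $c$. By linearity, $|R_{F^*}|\le C\mathfrak R$. ∎

**Proof of Theorem 2.** *Step 1) One estimand.* Let $\Pi'$ be the restriction of $\Pi$ to $\mathcal A$, without renormalization. Given the layers, the posterior of $\theta$ is $\Pi_g$. On $\mathcal A$, the prior $g$ is moderate by Lemma B.2.

On $\mathcal G$, Lemmas B.1, B.3 and B.4 show that $|\mathcal B_g|\le C\kappa$ outside a set of negligible $\Pi'$-measure. Integrating Theorem 1 over the layers gives

$$
|\Pi'[\xi h(\xi)-Vh'(\xi)]|\le\varepsilon_n'(1+\Pi'|\xi|),\qquad\mathbb E\,\varepsilon_n'^2\to0, \tag{B.8}
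$$

uniformly in $\theta_0$ and in $\|\Delta\|\le1$.

Take $h(\xi)=\xi$ and use $\Pi'|\xi|\le(\Pi'[\xi^2])^{1/2}$. This yields $\Pi'[\xi^2]\le C(1+\varepsilon_n'^2)$, and then

$$
\Pi'[\xi^2]=V\,\Pi(\mathcal A)+o_P(1),\qquad\mathbb E\,\Pi'[\xi^2]\le C. \tag{B.9}
$$

Next take $h$ equal to $\cos(u\xi)/(1+|u|)$ and $\sin(u\xi)/(1+|u|)$. The function $\Upsilon(u)=\Pi'[e^{\mathrm iu\xi}]$ satisfies
$$
\sup_u\frac{|\partial_u\Upsilon(u)+Vu\Upsilon(u)|}{1+|u|}=o_P(1).
$$
Solving this equation gives $\Upsilon(u)=\Pi(\mathcal A)e^{-Vu^2/2}+o_P(1)$ for each $u$.

*Step 2) Several estimands.* The quantities $v$ and $\xi$ are linear in $\Delta$. Step 1 therefore applies to every fixed linear combination of finitely many estimands. Second moments are bounded in probability, and $V$ is bounded. By Lévy's continuity theorem and compactness, the law of these coordinates under $\Pi'$ is within $o_P(1)$ of $\Pi(\mathcal A)\,\mathcal N(0,V)$ in $d_{BL}$.

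By scaling in (B.9), $\mathbb E\,\Pi'[\xi_l^2]+V_{ll}\le C\|\Delta_l\|^2$. The remaining coordinates are thus uniformly small in mean square, and the conclusion extends to $\ell^2$. The two measures that have been left out each have mass $\Pi(\mathcal A^c)$. This proves (i).

*Step 3) The exceptional set.* Let $\Pi^0$ be Prior U before conditioning on $\Theta$. By Bayes' rule,
$$
\int_\Theta\mathbb E_\theta\Pi(\mathcal A^c)\,\Pi^0(d\theta)=\Pi^0(\mathcal A^c,\ \theta\in\Theta)\le\exp(-\kappa dK^{3/4})=\exp(-d\sqrt K).
$$
The component with $m=0$ shows that $\Pi^0$ has density at least $e^{-Cd}$ on $\mathbb B\times[-A_0,A_0]^{rd}$. Moving $\beta$ by at most $1/n$ changes the likelihood by a bounded factor. Hence
$$
\int_{[-A_0,A_0]^{rd}}\ \sup_{\beta_0\in\mathbb B_0}\mathbb E_{\beta_0,\phi}\Pi(\mathcal A^c)\,d\phi\le Cn^{\dim\beta}e^{Cd-d\sqrt K}.
$$
Let $\mathcal E_n$ be the set where the integrand exceeds $e^{-d}$. By Markov's inequality, its relative volume is at most $e^{-d\sqrt K/2}$ for large $d$.

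We always have $|\xi|\le Cd$, with $C$ now depending on $\sum_l\|\Delta_l\|^2$. For $\phi_0\notin\mathcal E_n$, the event $\mathcal A^c$ thus contributes $o_P(1)$ to the posterior second moment. By (i) and (B.9), each finite set of coordinates has the Gaussian approximation both weakly and in second moments, and hence in $W_2$. The tail bound of Step 2 extends this to $\ell^2$. ∎

**Proof of Corollary 3.1.** Convergence in $W_2$ gives $\sqrt n(\widehat\psi-\psi^*)=o_P(1)$ and the claim on the variance. Since $V\ge c$, it also gives convergence of posterior quantiles.

The variable $v'S$ is a sum of $N$ independent centered terms, with fourth moments $O(T^2)$ by Lemma A.1(ii). Lyapunov's theorem yields $v'S/\sqrt{nV}\to_d\mathcal N(0,1)$. For $\psi=\beta_k$, the Cauchy–Schwarz inequality applied to (3.1) gives $V\ge n/\mathcal I_{\beta_k\beta_k}\ge c$. ∎

**Proof of Corollary 3.2.** Let $u_n$ be the relative volume of $\mathcal E_n$, and let $\mathrm{KL}$ be the divergence in the statement. The data processing inequality gives
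$$
\Pr(\phi_0\in\mathcal E_n)\le\frac{\mathrm{KL}+\ln2}{\ln(1/u_n)}\to0 .
$$
The conclusions are uniform outside $\mathcal E_n$. ∎

**Proof of Theorem 3.** Every row and column of $X$ is half ones, so Assumption 2.1 holds. With $\Lambda$ the logistic distribution function, the APE has $\Delta=\Lambda(\beta+\pi)-\Lambda(\pi)$.

*Step 1) Reduction to $\mathcal B_p(\theta_0)$.* The hypotheses give
$$
|\Gamma\partial_\theta\ln p|\le CM,\qquad\|\Gamma(\partial_{\theta\theta'}\ln p)\Gamma\|\le CM/d .
$$
Also $|\Gamma^{-1}v|\le Cd$. Under (B.1), therefore,
$$
|\mathcal B_p(\theta)-\mathcal B_p(\theta_0)|\le CMd^{-1/2}\ln d\to0 .
$$
Theorem 1 with $h(\xi)=\xi$ gives $\Pi_p|\xi|=O_P(1+|\mathcal B_p(\theta_0)|)$. With $h=1$ it then gives
$$
\sqrt n(\widehat\psi-\psi^*)=\mathcal B_p(\theta_0)+o_P\big(1+|\mathcal B_p(\theta_0)|\big).
$$
It suffices to bound $|\mathcal B_p(\theta_0)|$ from below on a cube.

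*Step 2) Equal effects.* Take $\alpha_i=\alpha$ and $\gamma_t=0$. Put $w_0=\Lambda'(\alpha)$, $w_1=\Lambda'(\alpha+\beta)$ and $\omega=w_0+w_1$. Subscripts on $\Delta$ and $\Psi$ denote derivatives.

The solution of (3.1) has $c_t=0$ and $a_i=(2\Delta_\pi-w_1b)/\omega$. Define
$$
\Psi(\beta,\alpha)=d^{-1}\ln p(\beta,\alpha,\dots,\alpha,0,\dots,0)-\ln\omega .
$$
Since $\sqrt n=d/2$, equations (3.2) and (3.3) give
$$
\tfrac12\mathcal B_p(\theta_0)=b\Big(\Psi_\beta-\frac{w_1}\omega\Psi_\alpha\Big)+\frac2\omega\,(\Delta_\pi\Psi_\alpha+\Delta_{\pi\pi}).
$$
For $\psi=\beta$, the second term vanishes and $b=V\ge c$. For the APE, $b$ is bounded.

Use the coordinates $\sigma=\Lambda(\alpha+\beta)+\Lambda(\alpha)$ and $\delta=\Lambda(\alpha+\beta)-\Lambda(\alpha)$. Direct calculation gives, for the APE,
$$
\omega=\sigma-\tfrac12(\sigma^2+\delta^2),\qquad\Delta_\pi=\delta(1-\sigma),\qquad\Delta_{\pi\pi}=\delta\{(1-\sigma)^2-\omega\}.
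$$
Fix a small closed rectangle in $(\sigma,\delta)$ on which $\delta\ne0$, $\sigma\ne1$, and $(\beta,\alpha)$ is interior to $\mathbb B_0\times[-A_0,A_0]$.

Suppose both biases are at most $\epsilon$ in absolute value on the rectangle. Because $\mathrm d\sigma=\omega\,\mathrm d\alpha+w_1\,\mathrm d\beta$, the differential of $\Psi$ is then within $C\epsilon$ of
$$
-\frac{\Delta_{\pi\pi}}{\omega\Delta_\pi}\,\mathrm d\sigma=\Big(\frac1{1-\sigma}-\frac{1-\sigma}\omega\Big)\mathrm d\sigma .
$$
The coefficient is strictly monotone in $\delta$, in the same direction throughout the rectangle. This form thus has a fixed nonzero integral around the boundary, whereas $\mathrm d\Psi$ integrates to zero. Hence $\epsilon$ is at least a positive constant that does not depend on $p$ or $d$. At some point of the rectangle, one of the two biases is at least this large.

*Step 3) A cube of effects.* Move every true effect by at most $u$. Then $H$ changes by $O(u)$ in spectral norm, and $\Gamma$ times the right side of (3.1) changes by $O(ud)$. So $\Gamma^{-1}v$ changes by $O(ud)$.

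By the formula in Remark 2, $\mathcal D$ changes by $O(ud)$. By the bounds in Step 1, $v'\partial_\theta\ln p$ changes by $O(Mud)$. The bias therefore changes by $O(Mu)$, and it stays bounded away from zero for $u\le c/M$. ∎

## References

Arellano, M. and S. Bonhomme (2009). Robust priors in nonlinear panel data models. *Econometrica* 77, 489–536.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., K. Jochmans and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Castillo, I. and J. Rousseau (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics* 43, 2353–2383.

Chamberlain, G. and M. J. Moreira (2009). Decision theory applied to a linear panel data model. *Econometrica* 77, 107–133.

Datta, G. S. and J. K. Ghosh (1995). On priors providing frequentist validity for Bayesian inference. *Biometrika* 82, 37–45.

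Fernández-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. *Journal of Econometrics* 192, 291–312.

Hahn, J., G. Kuersteiner and M. H. Cho (2004). Asymptotic distribution of misspecified random effects estimator for a dynamic panel model with fixed effects when both $n$ and $T$ are large. *Economics Letters* 84, 117–125.

Hébert-Johnson, Ú., M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *Proceedings of the 35th International Conference on Machine Learning*.

Jochmans, K. and T. Otsu (2019). Likelihood corrections for two-way models. *Annals of Economics and Statistics* 134, 227–242.

Lancaster, T. (2000). The incidental parameter problem since 1948. *Journal of Econometrics* 95, 391–413.

Lancaster, T. (2002). Orthogonal parameters and panel data. *Review of Economic Studies* 69, 647–666.

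Liu, Q. and D. Wang (2016). Stein variational gradient descent: A general purpose Bayesian inference algorithm. *Advances in Neural Information Processing Systems* 29.

Mundlak, Y. (1978). On the pooling of time series and cross section data. *Econometrica* 46, 69–85.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pakel, C. (2019). Bias reduction in nonlinear and dynamic panels in the presence of cross-section dependence. *Journal of Econometrics* 213, 459–492.

Ray, K. and A. van der Vaart (2020). Semiparametric Bayesian causal inference. *Annals of Statistics* 48, 2999–3020.

Ritov, Y., P. J. Bickel, A. C. Gamst and B. J. K. Kleijn (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science* 29, 619–639.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

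Stein, C. (1985). On the coverage probability of confidence sets based on a prior distribution. *Banach Center Publications* 16, 485–514.

Tabak, E. G. and E. Vanden-Eijnden (2010). Density estimation by dual ascent of the log-likelihood. *Communications in Mathematical Sciences* 8, 217–233.

Yan, Z., Z. Zhang, M. Chen, J. Li and I. Fernández-Val (2026). Robust priors in nonlinear panel models with individual and time effects. arXiv:2604.03663.
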